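# Stability, Convergence and Rates of Multi-Timescale Markovian Stochastic Approximations with Applications in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic approximation (SA) algorithms whose parameters move on $N$ separated timescales. With Markovian noise and no projection, stability and convergence were previously known for at most two timescales, and only through sufficient conditions. We treat every $N$ under weaker assumptions. We show that one explicit functional of the noise decides whether the iterates are bounded and whether they converge. Under further local conditions, it also determines their rate up to a constant factor. The fast dynamics may have several equilibria. For Markovian noise that is controlled by the iterates and has only a moment of order $p>1$, we prove stability, convergence, and an almost sure rate for each timescale. The main tool is a rescaling of the past of the trajectory, which handles all timescales at once. As an application, we find the exact threshold on polynomial learning rates for off-policy TDC with eligibility traces. On one side the algorithm converges almost surely. On the other side, in nondegenerate problems, it is almost surely unbounded.

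## 1. Introduction

Stochastic approximation (SA; Robbins & Monro, 1951) finds a zero of a vector field from noisy evaluations. Many SA algorithms divide their parameters into blocks with learning rates of different orders, so that each block sees the slower ones as frozen (Borkar, 1997). In reinforcement learning (RL), temporal difference learning with gradient correction (TDC; Sutton et al., 2009) has two such timescales. Methods with constraints or momentum have three or more (Deb & Bhatnagar, 2021).

The hardest part of the analysis is usually stability, meaning boundedness of the iterates. Borkar & Meyn (2000) deduce it from an ordinary differential equation (ODE) at infinity. For martingale noise, Lakshminarayanan & Bhatnagar (2017) extend this criterion to two timescales, and Deb & Bhatnagar (2021) to $N$. For Markovian noise, Borkar et al. (2025) and Liu et al. (2025) treat one timescale.

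The closest work is Mahadevan et al. (2026), who prove stability and convergence for two timescales with noncompact Markovian noise. They need unique fast equilibria and a chain that does not depend on the iterates, and they leave almost sure rates open. The later rates of Singh et al. (2026) concern a finite chain, a projected slow iterate, and a fast iterate that is projected or assumed bounded.

**Table 1.** Almost sure results for SA with several timescales.

| | Timescales | Noise | Stability without projection | Necessary and sufficient | Rates |
|---|---|---|---|---|---|
| Lakshminarayanan & Bhatnagar (2017) | 2 | martingale | ✓ | | |
| Deb & Bhatnagar (2021) | $N$ | martingale | ✓ | | |
| Vidyasagar (2026) | 2 | martingale with bias | ✓ | | ✓ |
| Mahadevan et al. (2026) | 2 | noncompact Markov | ✓ | | |
| Singh et al. (2026) | 2 | finite controlled Markov | | | ✓ |
| **Theorems 3.2, 3.3** | $N$ | pathwise | ✓ | ✓ | ✓ |
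| **Theorem 3.4** | $N$ | noncompact controlled Markov | ✓ | | ✓ |

We make four contributions.

1. We give a necessary and sufficient noise condition for stability on $N$ timescales (Theorem 3.2). Neither unique fast equilibria nor a unique ODE at infinity is required.
2. We do the same for convergence and for convergence at a prescribed rate (Theorem 3.3). The stability and convergence theorems of Mahadevan et al. (2026) are special cases of the sufficiency statements (Proposition B.1).
3. We prove stability, convergence and a rate for each block under controlled Markovian noise, possibly of infinite variance (Theorem 3.4).
4. We determine which polynomial learning rates make TDC($\lambda$) converge (Theorem 8.2). This also shows that the TDC($\lambda$) theorem of Mahadevan et al. (2026) needs a further restriction on the learning rates (Remark 8.3).

### 1.1 Technical Innovation

The Borkar–Meyn argument rescales an iterate and follows the trajectory forward. With several timescales, one must then prevent the fast blocks from growing during a slow time interval. Mahadevan et al. (2026) do so by comparing the fast iterate with the running maximum of the slow one.

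We keep the idea of a maximum but look backward. We divide a long stretch of the past by its largest norm, which bounds every block by construction. Limits of such stretches consist of bounded solutions on $(-\infty,0]$, for each timescale. If the only such solutions are zero, the current iterate must be much smaller than the recent maximum. This is Lemma 3.1. At large scales it gives stability, and at small scales it gives rates.

Pairing a rescaling with a Liouville property is the blow-up method of Gidas & Spruck (1981). The resulting inequality is of Razumikhin type (see Teel, 1998).

## 2. Background

Write $z=(z^1,\dots,z^N)\in\mathbb R^{d_1}\times\dots\times\mathbb R^{d_N}=\mathbb R^d$ and $z^{>i}=(z^{i+1},\dots,z^N)$. Each block carries the Euclidean norm, and $\|z\|=\max_i\|z^i\|$. We study
$$z^i_{n+1}=z^i_n+\alpha_i(n)H_i(z_n,W_{n+1}),\qquad i=1,\dots,N,\tag{1}$$
where $W_n$ lies in a measurable space and block 1 is the fastest.

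Throughout, $h:\mathbb R^d\to\mathbb R^d$ is a Lipschitz map, which in applications is the stationary mean of $H$. Put $\xi_n(z)=H(z,W_{n+1})-h(z)$ and $\xi_n=\xi_n(z_n)$. Then
$$z^i_{n+1}=z^i_n+\alpha_i(n)\big(h_i(z_n)+\xi^i_n\big).\tag{2}$$

**Measuring the noise.** Let $\tau_i(l,m)=\sum_{j=l}^{m-1}\alpha_i(j)$. An integer interval $[l,m]$ is an *$i$-window* if $\tau_i(l,m)\le1$. For a sequence $g$ and an integer interval $I$, define
$$[g]_{i,I}=\sup_{i\text{-windows }[l,m]\subset I}\Big\|\sum_{j=l}^{m-1}\alpha_i(j)g_j\Big\|,\qquad [g]_I=\max_i\,[g^i]_{i,I}.$$
The recent past of time $n$ is $I_n^T=\{l\le n:\tau_N(l,n)\le T\}$. Our noise functional is
$$\Delta_n(z)=[\xi(z)]_{I_n^1}.$$
This is a multi-timescale form of the functional of Kushner & Clark (1978). It evaluates the noise at one fixed point $z$, and measures each block with its own learning rate.

**Describing the dynamics.**

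**Definition 2.1 (Rigidity).** Let $f:\mathbb R^d\to\mathbb R^d$ be continuous. A compact set $\Omega$ is *backward invariant* for $f$ if, for every $z\in\Omega$ and every $i$, there is a Lipschitz $v:(-\infty,0]\to\mathbb R^{d_i}$ with $v(0)=z^i$ such that the sets
$$\Omega_t=\{\zeta\in\Omega:\zeta^i=v(t),\ \zeta^{>i}=z^{>i}\},\qquad t\le0,$$
are nonempty and $\dot v(t)\in\operatorname{conv}f_i(\Omega_t)$ for almost every $t$. The field $f$ is *rigid at $z^*$* if $f(z^*)=0$ and every compact backward invariant set is contained in $\{z^*\}$.

The customary hypotheses imply rigidity. The proof is in Appendix A.

**Lemma 2.2 (Nested Equilibria).** Let $\Lambda_0$ be the identity. Suppose that, successively for $i=1,\dots,N$, the ODE $\dot v=f_i(\Lambda_{i-1}(v,z^{>i}))$ has a globally asymptotically stable equilibrium $\lambda_i(z^{>i})$, continuous in $z^{>i}$, where
$$\Lambda_i(z^{>i})=\Lambda_{i-1}\big(\lambda_i(z^{>i}),z^{>i}\big).$$
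Then $f$ is rigid at the point $\Lambda_N$.

Rigidity is strictly weaker. For example, take
$$f_1(x,y)=-x+\max\{-|y|,\min\{2x,|y|\}\},\qquad f_2(x,y)=-y+x/2.$$
For $y\ne0$ the fast ODE has three equilibria, $0$ and $\pm|y|$. On a backward invariant set, the condition for $i=1$ forces $|x|\le|y|$. The condition for $i=2$ then gives $\frac{d}{dt}v^2\le-v^2$, so the bounded function $v$ vanishes. Thus $f$ is rigid at $0$.

We write $x_n\preceq n^{-s}$ if $x_n=O(n^{-s+\epsilon})$ for every $\epsilon>0$, with constants that may depend on the sample path. The letter $C$ denotes a constant that may change from line to line.

## 3. Main Results

This section states the assumptions and the general theorems. Section 4 proves the key inequality. Sections 5 and 6 derive stability, convergence and rates on a fixed sample path. Section 7 treats controlled Markovian noise, and Section 8 treats TDC($\lambda$).

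### 3.1 Assumptions

**Assumption 1 (Learning rates).** The $\alpha_i(n)$ are positive and deterministic, $\alpha_1(n)\to0$, $\alpha_{i+1}(n)/\alpha_i(n)\to0$, and $\sum_n\alpha_N(n)=\infty$.

Under this assumption $\min I_n^T\to\infty$. Also, every sufficiently late $i$-window is an $N$-window. Hence, when $\min I$ is large,
$$[g]_I\le\sup_{m\in I}\,[g]_{I_m^1}.\tag{3}$$

**Assumption 2 (Dynamics).** The three parts are used separately.

- (a) Every locally uniform limit of $u\mapsto h(c_ku)/c_k$ with $c_k\to\infty$ is rigid at $0$.
- (b) The field $h$ is rigid at a point $z^*$.
- (c) We have $h(z^*)=0$, and every locally uniform limit of $u\mapsto h(z^*+c_ku)/c_k$ with $c_k\downarrow0$ is rigid at $0$.

Part (c) is needed only for rates, and it does not require differentiability. For the noise we use one of the next two assumptions.

**Assumption 3 (Pathwise noise).** The following hold on the sample path considered.

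- (a) The ratios $q_i=\alpha_i/\alpha_1$ satisfy $q_i(n+1)-q_i(n)=O(\alpha_i(n))$.
- (b) $H(\cdot,w)$ is $L(w)$-Lipschitz. There is $\bar L$ such that, for each $t\in(0,1]$ and all sufficiently large $l$, the bound $\tau_1(l,m)\le t$ implies $\sum_{j=l}^{m-1}\alpha_1(j)L(W_{j+1})\le\bar Lt$.
- (c) With $D_n(z,z')=[\xi(z)-\xi(z')]_{1,[n,\infty)}$, we have $\sup_zD_n(z,0)/(1+\|z\|)\to0$.

This assumption constrains only the differences $H(z,w)-H(z',w)$. It places no condition on additive noise.

**Assumption 4 (Controlled Markovian noise).**

- (a) The sequences $\alpha_1$ and $\alpha_{i+1}/\alpha_i$ are eventually nonincreasing, $\liminf_nn\alpha_N(n)>0$, and $\alpha_i(n)=n^{-a_i+o(1)}$.
- (b) Given $\mathcal F_n=\sigma(z_0,W_0,\dots,W_n)$, the variable $W_{n+1}$ has law $P_{z_n}(W_n,\cdot)$. There are $p>1$, $\vartheta\in(0,1)$ and a function $V\ge1$ with $\mathbb EV(W_0)^p<\infty$ and $P_zV^p\le\vartheta V^p+C$ for all $z$.
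- (c) There is a measurable solution $U$ of the Poisson equation
$$U(z,\cdot)=P_z\big[H(z,\cdot)-h(z)+U(z,\cdot)\big].$$
Both $F=H$ and $F=U$ satisfy $\|F(0,w)\|\le CV(w)$ and $\|F(z,w)-F(z',w)\|\le CV(w)\|z-z'\|$.

Appendix B derives Assumptions 1, 2(a,b) and 3 from the hypotheses of Mahadevan et al. (2026). It also gives conditions on the kernels under which $U$ exists.

### 3.2 Results

The first result is deterministic and holds for arbitrary noise.

**Lemma 3.1 (Recent Maximum Controls Current Iterate).** Let Assumption 1 hold, and let $z_n$ satisfy (2) with any sequence $\xi$. In each case below there are $T\ge1$ and $K>0$, depending only on $h$, such that the inequality holds for all large $n$, with $I=I_n^T$.

(i) Under Assumption 2(a),
$$\|z_n\|\le\max\Big\{\tfrac14\max_{m\in I}\|z_m\|,\ K(1+[\xi]_I)\Big\}.$$

(ii) Under Assumption 2(c), if $z_n\to z^*$,
$$\|z_n-z^*\|\le\max\Big\{\tfrac14\max_{m\in I}\|z_m-z^*\|,\ K[\xi]_I\Big\}.$$

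**Theorem 3.2 (Stability).** Under Assumptions 1, 2(a) and 3,
$$\sup_n\|z_n\|<\infty\iff\sup_n\Delta_n(0)<\infty.$$

For rates, take $T$ from Lemma 3.1(ii). Call a positive sequence $\psi_n\to0$ *admissible* if
$$\limsup_n\frac{\log(\psi_n/\psi_{n+1})}{\alpha_N(n)}<\frac{\log2}{T}.$$
If $n\alpha_N(n)\to\infty$, every sequence $n^{-s}(\log n)^r$ with $s>0$ is admissible.

**Theorem 3.3 (Convergence and Rate).** Under Assumptions 1, 2(a,b) and 3,
$$z_n\to z^*\iff\Delta_n(z^*)\to0.$$
Suppose also that Assumption 2(c) holds and
$$\sup_{0<\|z-z^*\|\le1}\frac{D_n(z,z^*)}{\|z-z^*\|}\to0.\tag{4}$$
Then there is $C$, depending only on $h$, $\bar L$ and the learning rates, such that every admissible $\psi$ satisfies
$$\frac1C\limsup_n\frac{\Delta_n(z^*)}{\psi_n}\le\limsup_n\frac{\|z_n-z^*\|}{\psi_n}\le C\limsup_n\frac{\Delta_n(z^*)}{\psi_n}.$$

If $H$ and $h$ are affine in $z$, then $D_n(z,z^*)=D_n(z-z^*,0)$ is homogeneous in $z-z^*$. In that case (4) follows from Assumption 3(c).

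The last result makes the exponents explicit. For a block matrix $J$, define the successive Schur complements by $J^{(1)}=J$ and
$$J^{(i+1)}_{kl}=J^{(i)}_{kl}-J^{(i)}_{ki}\big(J^{(i)}_{ii}\big)^{-1}J^{(i)}_{il},\qquad k,l>i.$$
Call $J$ *nested Hurwitz* if all eigenvalues of each $J^{(i)}_{ii}$ have negative real part. By Lemma 2.2, each $J^{(i)}$ then defines a linear field on blocks $i,\dots,N$ that is rigid at $0$.

**Theorem 3.4 (Controlled Markovian Noise).** Let Assumptions 1, 2(a) and 4 hold with $a_1>1/p$, and put $\sigma_i=\min\{a_i/2,\ a_i-1/p\}$. The following hold almost surely.

(i) The iterates are bounded. Under Assumption 2(b), they converge to $z^*$.

For the remaining parts, let Assumption 2(b) hold, and let $\liminf_nn\alpha_N(n)$ exceed a constant depending only on $h$. The latter condition is automatic if $a_N<1$.

(ii) Under Assumption 2(c), $\|z_n-z^*\|\preceq n^{-\sigma_1}$.

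(iii) If $h(z)=J(z-z^*)+O(\|z-z^*\|^{1+\chi})$ near $z^*$, with $\chi>0$ and $J$ nested Hurwitz, then
$$\|z_n^i-z^{*,i}\|\preceq n^{-s_i},\qquad s_i=\min\{\sigma_i,\ a_1,\ (1+\chi)\sigma_1\}.$$

For affine $h$, we may take $\chi$ arbitrarily large. The learning rates need not be square summable. Section 8 shows that the threshold $1/p$ and the exponents $a_i-1/p$ cannot be improved in general.

## 4. Bounding the Current Iterate

### 4.1 Defining Approximate Paths

**Definition 4.1.** Let $f$ be continuous and $0<\epsilon\le1/2$. An *$\epsilon$-path of $f$* is a finite sequence $u_0,\dots,u_n$, with its own positive learning rates, such that
$$\alpha_1\le\epsilon,\qquad\alpha_{i+1}\le\epsilon\alpha_i,\qquad\tau_N(0,n)\ge1/\epsilon,$$
and, for every $i$ and every $i$-window $[l,m]\subset[0,n]$,
$$\Big\|u_m^i-u_l^i-\sum_{j=l}^{m-1}\alpha_i(j)f_i(u_j)\Big\|\le\epsilon.\tag{5}$$

### 4.2 Passing to the Limit

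**Lemma 4.2.** Let $u^{(k)}$ be $\epsilon_k$-paths of $f$ in a fixed closed ball, with $\epsilon_k\to0$. Then some compact backward invariant set of $f$ contains every limit point of their final points.

*Proof.* Let $F$ bound $\|f\|$ on the ball. Define
$$\Omega=\bigcap_{r\ge1}\overline{\big\{u_m^{(k)}:k\ge r,\ \tau_N^{(k)}(0,m)\ge r\big\}}.$$
This compact set contains the limit points in question. Fix $z\in\Omega$ and $i$. Along a subsequence there are $m_k$ with $u^{(k)}_{m_k}\to z$ and $\tau_N^{(k)}(0,m_k)\to\infty$. We now omit the superscript $(k)$.

Set $\bar u_k(0)=u_{m_k}$, and for $j<m_k$ set
$$\bar u_k(t)=u_j\quad\text{when}\quad-\tau_i(j,m_k)\le t<-\tau_i(j+1,m_k).$$
Since $\tau_i\ge\tau_N$, this defines $\bar u_k$ on any given $[-S,0]$ for large $k$.

Let $t\in[-S,0)$ correspond to the index $j$. Then $\tau_i(j,m_k)\le S+1$, so $[j,m_k]$ splits into at most $2S+3$ consecutive $i$-windows. Summing (5) gives
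$$\Big\|\bar u_k^i(0)-\bar u_k^i(t)-\int_t^0f_i(\bar u_k(s))\,ds\Big\|\le(2S+3+F)\epsilon_k.\tag{6}$$
For $i'>i$, we have $\tau_{i'}(j,m_k)\le(S+1)\epsilon_k$. For large $k$, (5) therefore gives
$$\|\bar u_k^{i'}(t)-\bar u_k^{i'}(0)\|\le(1+(S+1)F)\epsilon_k.$$

The integrals in (6) are $F$-Lipschitz in $t$. By the Arzelà–Ascoli theorem and a diagonal argument, a further subsequence satisfies $\bar u_k^i\to v$ and $\bar u_k^{>i}\to z^{>i}$ locally uniformly on $(-\infty,0]$. Here $v$ is Lipschitz and $v(0)=z^i$.

For fixed $t$, the corresponding index satisfies $\tau_N(0,j)\ge\tau_N(0,m_k)-|t|-1\to\infty$. So every limit point of $\bar u_k(t)$ lies in $\Omega_t$, and $\Omega_t$ is nonempty. For each vector $q$ it follows that
$$\limsup_k\langle q,f_i(\bar u_k(t))\rangle\le\varphi_q(t):=\max_{\zeta\in\Omega_t}\langle q,f_i(\zeta)\rangle.$$
By compactness of $\Omega$, the function $\varphi_q$ is bounded and upper semicontinuous. Fatou's lemma and (6) give
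$$\langle q,v(t)-v(s)\rangle\le\int_s^t\varphi_q,\qquad s<t\le0.$$
At any point of differentiability, $\langle q,\dot v(t)\rangle\le\varphi_q(t)$ therefore holds for all $q$. By separation, $\dot v(t)\in\operatorname{conv}f_i(\Omega_t)$. ∎

### 4.3 Completing the Proof

*Proof of Lemma 3.1.* Let $z^\circ=0$ in case (i) and $z^\circ=z^*$ in case (ii). Put $h^c(u)=h(z^\circ+cu)/c$.

We claim that some $\epsilon\in(0,1/2]$ has the following property. For $c\ge1/\epsilon$ in case (i), and for $0<c\le\epsilon$ in case (ii), every $\epsilon$-path of $h^c$ in the closed unit ball ends at a point of norm at most $1/4$.

Otherwise, choose a counterexample with scale $c_k$ for each $\epsilon=1/k$. The fields $h^{c_k}$ share a Lipschitz constant, and $h^{c_k}(0)\to0$. A subsequence therefore converges locally uniformly to a field $f$, which is rigid at $0$ by assumption. For large $k$ the counterexamples are $\epsilon_k$-paths of $f$, where
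$$\epsilon_k=1/k+\sup_{\|u\|\le1}\|h^{c_k}(u)-f(u)\|\to0.$$
By Lemma 4.2 their final points tend to $0$. This contradiction proves the claim.

Set $T=1+1/\epsilon$ and $K=1/(4\epsilon)$. For large $n$, the learning rates on $I=I_n^T$ meet the conditions of Definition 4.1. Let $c$ be four times the right side of the desired inequality. If $c=0$, there is nothing to prove. Otherwise (2) shows that $((z_m-z^\circ)/c)_{m\in I}$ is an $\epsilon$-path of $h^c$ in the unit ball.

In case (i), $c\ge1/\epsilon$. In case (ii), (2) gives
$$[\xi]_I\le(2+\operatorname{Lip}h)\max_{m\in I}\|z_m-z^*\|\to0,$$
so eventually $c\le\epsilon$. In both cases the claim yields $\|z_n-z^\circ\|\le c/4$. ∎

## 5. Stability of the Multi-Timescale Iterates

Lemma 3.1 involves the noise along the trajectory. The next lemma compares it with the noise at a fixed point. Its proof, in Appendix C, freezes the iterate on short intervals as in Kushner & Yin (2003).

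**Lemma 5.1 (Freezing the Iterate).** Under Assumptions 1 and 3(a,b), there is $K_1$ with the following property. Fix $\delta\in(0,1]$, and let $I$ be an interval with $l_0=\min I$ sufficiently large. For every $z^\circ$ and every $R\ge\max\{\|h(z^\circ)\|,\sup_{m\in I}\|z_m-z^\circ\|\}$,
$$[\xi(z^\circ)]_I\le K_1R,\tag{7}$$
$$[\xi]_I\le K_1\Big([\xi(z^\circ)]_I+\delta R+\delta^{-1}\sup_{\|z-z^\circ\|\le R}D_{l_0}(z,z^\circ)\Big).\tag{8}$$

*Proof of Theorem 3.2.* Necessity follows from (7).

For sufficiency, take $z^\circ=0$, $I=I_n^T$ and $R=\max\{1,\|h(0)\|,\max_I\|z_m\|\}$. Choose $\delta$ with $KK_1\delta\le1/8$. By Assumption 3(c), the supremum in (8) is $o(1)R$. Using (3), for large $n$ we get
$$K[\xi]_I\le R/4+KK_1\max_{m\in I}\Delta_m(0).$$
If $\Delta_n(0)$ is bounded, Lemma 3.1(i) gives $\|z_n\|\le\frac14\max_I\|z_m\|+C$. Lemma A.1 then shows that the iterates are bounded. ∎

## 6. Convergence of the Multi-Timescale Iterates

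The next two lemmas hold for (2) with arbitrary $\xi$, under Assumption 1.

**Lemma 6.1.** Suppose that $z_n$ is bounded and $[\xi]_{[n,\infty)}\to0$. Then every limit point of $z_n$ lies in a compact backward invariant set of $h$. Under Assumption 2(b), $z_n\to z^*$.

*Proof.* Given $n_k\to\infty$, choose $l_k\to\infty$ with $\tau_N(l_k,n_k)\to\infty$. The segments $z_{l_k},\dots,z_{n_k}$ are $\epsilon_k$-paths of $h$ with $\epsilon_k\to0$. Apply Lemma 4.2. ∎

**Lemma 6.2.** Let Assumption 2(c) hold, let $z_n\to z^*$, and let $\psi$ be admissible. Take $T,K$ from Lemma 3.1(ii). Suppose that $y_n\ge0$ and, for large $n$,
$$K[\xi]_{I_n^T}\le\tfrac14\max_{m\in I_n^T}\|z_m-z^*\|+y_n\psi_n.$$
Then $\limsup_n\|z_n-z^*\|/\psi_n\le2\limsup_ny_n$.

*Proof.* For large $n$, admissibility gives $\psi_m\le2\psi_n$ on $I_n^T$. By Lemma 3.1(ii), the sequence $x_n=\|z_n-z^*\|/\psi_n$ satisfies $x_n\le\frac12\max_{I_n^T}x_m+y_n$. Apply Lemma A.1. ∎

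*Proof of Theorem 3.3.* Since $h(z^*)=0$, (7) gives
$$\Delta_n(z^*)\le K_1\max_{m\in I_n^1}\|z_m-z^*\|$$
for large $n$. This proves necessity. Together with $\psi_m\le2\psi_n$, it also proves the lower bound on the rate.

Now suppose $\Delta_n(z^*)\to0$. By Lemma C.1 and Assumption 3(c), $\Delta_n(0)-\Delta_n(z^*)\to0$. So the iterates are bounded, by Theorem 3.2.

Apply (8) with $z^\circ=z^*$, $I=[n,\infty)$ and $R=\sup_m\|z_m-z^*\|$. The first term tends to zero by (3). The last tends to zero because $D_n(z,z^*)\le D_n(z,0)+D_n(z^*,0)$. As $\delta$ is arbitrary, $[\xi]_{[n,\infty)}\to0$. Lemma 6.1 gives convergence.

For the upper bound on the rate, we may assume $\Delta_n(z^*)=O(\psi_n)$, so that $z_n\to z^*$. Apply (8) with $I=I_n^T$, $R=\max_I\|z_m-z^*\|$ and $KK_1\delta\le1/8$. By (4), the supremum in (8) is $o(1)R$. Hence Lemma 6.2 applies with
$$y_n=2KK_1\max_{m\in I}\Delta_m(z^*)/\psi_m.\qquad∎$$

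## 7. Controlled Markovian Noise

Let $r_n=1+\max_{m\le n}\|z_m\|$. The probabilistic input is the following estimate, proved in Appendix C. It does not presuppose stability.

**Lemma 7.1.** Let Assumptions 1 and 4 hold with $a_1>1/p$. Almost surely, for every $i$ and $T$,
$$[\xi]_{i,I_n^T}/r_n\preceq n^{-\min\{\sigma_i,a_1\}}.$$

*Proof of Theorem 3.4.* (i) If the iterates were unbounded, there would be times $n$ with $r_n=1+\|z_n\|\to\infty$. At these times Lemmas 3.1(i) and 7.1 give $\|z_n\|\le K(1+o(r_n))$, which is impossible. So $r_n$ is bounded. Lemma 7.1 and (3) now give $[\xi]_{[n,\infty)}\to0$, and Lemma 6.1 applies.

(ii) We have $[\xi]_{I_n^T}\preceq n^{-\sigma_1}$. If $\liminf_nn\alpha_N(n)>T$, then $n^{-s}$ is admissible for every $s\in(0,1/2]$. Apply Lemma 6.2 for each $s<\sigma_1$.

(iii) We eliminate the blocks one at a time, as Konda & Tsitsiklis (2004) and Mokkadem & Pelletier (2006) do for two timescales. Translate so that $z^*=0$. Assume that $\liminf_nn\alpha_N(n)$ exceeds the constants $T$ of all the linear fields $J^{(i)}$. The definition of $s_i$ gives
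$$0\le s_k-s_i\le a_k-a_i,\qquad k\ge i.\tag{9}$$

We show by induction on $i$ that there is a sequence $\zeta^{(i)}$, with values in blocks $i,\dots,N$, such that for all $k\ge i$ and all $T$,
$$z^k_{n+1}=z^k_n+\alpha_k(n)\Big(\sum_{l\ge i}J^{(i)}_{kl}z_n^l+\zeta_n^{(i),k}\Big),\qquad[\zeta^{(i)}]_{k,I_n^T}\preceq n^{-s_k}.\tag{10}$$
For $i=1$, take $\zeta_n^{(1)}=\xi_n+h(z_n)-Jz_n$. The only limit in Assumption 2(c) is $J$, so part (ii) applies. Together with Lemma 7.1, it gives (10).

Suppose (10) holds for $i$. Applying Lemma 6.2 to blocks $i,\dots,N$ gives $\|z_n^i\|\preceq n^{-s_i}$, which is the assertion for block $i$.

If $i<N$, put $d_n=(z^i_{n+1}-z^i_n)/\alpha_i(n)$. Solve the $i$th equation of (10) for the term $J^{(i)}_{ii}z_n^i$, and substitute into the others. This gives the recursion for $i+1$, with
$$\zeta_n^{(i+1),k}=\zeta_n^{(i),k}+J^{(i)}_{ki}\big(J^{(i)}_{ii}\big)^{-1}\big(d_n-\zeta_n^{(i),i}\big).$$
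For $k>i$, the ratio $\alpha_k/\alpha_i$ is eventually nonincreasing. All indices in $I_n^T$ are of order $n$, because $\liminf_nn\alpha_N(n)>0$. Summation by parts and (9) give
$$[d]_{k,I_n^T}\le2\max_{I_n^T}\frac{\alpha_k}{\alpha_i}\cdot\max_{m\in I_n^T}\|z_m^i\|\preceq n^{a_i-a_k-s_i}\le n^{-s_k}.$$
This completes the induction. ∎

## 8. Applications in Reinforcement Learning

Consider a Markov decision process with a finite state set $\mathcal S$, finitely many actions, transition law $\mathsf p(s'|s,a)$, reward $r(s,a)$ and discount $\gamma\in[0,1)$. A behavior policy $\mu$ generates the data $(S_t,A_t)$. We assume that $\mu(a|s)>0$ for all $s,a$ and that $S_t$ is irreducible.

The goal is to approximate the value function of a target policy $\pi$ by $\phi(s)^\top\theta$, where the feature matrix has full column rank. Put $\rho(s,a)=\pi(a|s)/\mu(a|s)$, $\rho_t=\rho(S_t,A_t)$ and $\phi_t=\phi(S_t)$.

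**Definition 8.1 (TDC($\lambda$)).** For $\lambda\in[0,1]$ and $e_0=\phi_0$,
$$\begin{aligned}
\delta_t&=r(S_t,A_t)+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t,\\
\nu_{t+1}&=\nu_t+\alpha_1(t)\big(\rho_t\delta_te_t-\phi_t\phi_t^\top\nu_t\big),\\
\theta_{t+1}&=\theta_t+\alpha_2(t)\big(\rho_t\delta_te_t-(1-\lambda)\gamma\rho_t\phi_{t+1}e_t^\top\nu_t\big),\\
e_{t+1}&=\gamma\lambda\rho_te_t+\phi_{t+1}.
\end{aligned}$$

Let $\bar A$ and $\bar b$ be the long-run means of $\rho_te_t(\gamma\phi_{t+1}-\phi_t)^\top$ and $\rho_tr(S_t,A_t)e_t$. Assume that $\bar A$ is invertible, and put $\theta^*=-\bar A^{-1}\bar b$.

The trace $e_t$ can have infinite variance (Yu, 2012). We measure its tail by the exponent that Kesten (1973) associated with random linear recursions. Define
$$Q_q(s,s')=\sum_a\mu(a|s)\big(\gamma\lambda\rho(s,a)\big)^q\,\mathsf p(s'|s,a),\qquad\kappa=\inf\{q\ge1:\operatorname{spr}Q_q\ge1\},$$
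where $\operatorname{spr}$ is the spectral radius. Since $\operatorname{spr}Q_1=\gamma\lambda<1$, we have $\kappa\in(1,\infty]$.

Call $(s,a,s')$ a *$\pi$-transition* if $\pi(a|s)\mathsf p(s'|s,a)>0$. Call the problem *nondegenerate* if the following hold.

- The state chain under $\pi$ is irreducible.
- Some $v$ satisfies $v^\top\phi(s)\ge1$ for all $s$. This holds for tabular features and whenever one feature is a nonzero constant.
- No $\theta$ makes the TD error $r(s,a)+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta$ vanish on all $\pi$-transitions.

**Theorem 8.2 (Threshold for TDC($\lambda$)).** The following hold almost surely.

(i) Let the learning rates satisfy Assumptions 1 and 4(a), with $a_1>1/\kappa$. Then $(\nu_t,\theta_t)\to(0,\theta^*)$. If $\liminf_tt\alpha_2(t)$ is large enough, then
$$\|\nu_t\|\preceq t^{-\min\{a_1/2,\ a_1-1/\kappa\}},\qquad\|\theta_t-\theta^*\|\preceq t^{-\min\{a_2/2,\ a_2-1/\kappa,\ a_1\}}.$$

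(ii) Let the problem be nondegenerate with $\kappa<\infty$. Let $\alpha_i(t)=c_i(t+t_i)^{-a_i}$, with $c_i,t_i>0$ and $0<a_1<a_2\le1$. If $a_1\le1/\kappa$, the iterates are unbounded. If $a_1>1/\kappa$, then
$$\limsup_tt^{a_1-1/\kappa}\|\nu_t\|=\limsup_tt^{a_2-1/\kappa}\|\theta_t-\theta^*\|=\infty.$$

The proof is in Appendix D. When $\kappa\le2$, the exponents in (i) equal $a_1-1/\kappa$ and $a_2-1/\kappa$, so (ii) shows that both are exact.

No fixed exponent $a_1<1$ works for every problem, as the next remark shows. However, part (i) applies to every problem with
$$\alpha_1(t)=\frac{\log^2(t+2)}{t+2},\qquad\alpha_2(t)=\frac{\log(t+2)}{t+2}.$$
These learning rates give the exponent $\min\{1/2,1-1/\kappa\}$ for both iterates, without knowledge of $\kappa$.

**Remark 8.3.** Take one state, $\phi=1$ and $\gamma\lambda=0.9$. Let $\mu$ be uniform on $2k\ge4$ actions. Let $\pi$ be uniform on two of them, with rewards $0$ and $1$. This problem is nondegenerate, $\bar A=(\gamma-1)/(1-\gamma\lambda)\ne0$, and
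$$1/\kappa=\log(0.9k)/\log k,$$
which tends to $1$ as $k\to\infty$. For $k=2$ we have $1/\kappa\approx0.848$. The iterates are then almost surely unbounded for $\alpha_1(t)=(t+1)^{-2/3}$ and $\alpha_2(t)=(t+1)^{-1}$.

These learning rates satisfy Assumption B.2 of Mahadevan et al. (2026), so their Theorem 7.2 does not hold for all the learning rates they allow. Its proof derives their averaging condition from the law of large numbers. That step needs $\alpha_1(t)=O(1/t)$, whereas their Assumption B.2 forces $t\alpha_1(t)\to\infty$. Their general stability and convergence theorems are unaffected.

## 9. Related Work

**Stability and limit sets.** On one timescale, Ramaswamy & Bhatnagar (2017) and Redder et al. (2023) relax the requirement of a single scaling limit. Invariance of limit sets of bounded SA is classical (Benaïm, 1999). For two timescales with stability assumed, Yaji & Bhatnagar (2020) and Borkar (2025) allow fast dynamics without a unique equilibrium. Definition 2.1 follows their set-valued view of the slow dynamics. We apply it to rescaled trajectories in order to prove stability.

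**Noise conditions.** On one timescale, Wang et al. (1996) give necessary and sufficient pathwise conditions for convergence, and Chong et al. (1999) do so for prescribed rates. Theorem 3.3 is a nonlinear multi-timescale counterpart. Tadić (2004) studies weak noise conditions on two timescales with stability assumed. Nguyen et al. (2026) relate noise moments to learning rates on one timescale.

**Rates.** Liu et al. (2026) obtain almost sure rates for contractive Markovian SA on one timescale. For two timescales, Mokkadem & Pelletier (2006) and Hu et al. (2024) give precise asymptotics under finite variance, with convergence or stability assumed. Vidyasagar (2026) proves boundedness and rates for martingale noise with vanishing bias, using global Lyapunov functions. Some of these works, and Singh et al. (2026), identify logarithmic factors, which Theorem 3.4 does not.

**Eligibility traces.** Yu (2017) proves ergodic properties of the traces and convergence of projected TDC($\lambda$). To our knowledge, the threshold in Theorem 8.2 has not appeared before.

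## 10. Conclusion

Rescaling the past reduces stability, convergence and rates on any number of timescales to one rigidity property, imposed at large, unit and small scales. This gives necessary and sufficient noise conditions, rates under heavy-tailed controlled Markovian noise, and the learning rate threshold of TDC($\lambda$).

Two questions remain open here. The first is to replace the factors $n^\epsilon$ in Theorem 3.4 by sharp ones. The second is to weaken the global Lipschitz condition on $U$, which can fail for actor-critic methods with unnormalized softmax policies.

## A. Mathematical Background

**Lemma A.1.** Let $x_n,y_n\ge0$, and let $l_n\le n$ tend to infinity. If $x_n\le\frac12\max_{l_n\le m\le n}x_m+y_n$ for large $n$, then $\limsup x_n\le2\limsup y_n$.

*Proof.* We may assume that $y_n$ is bounded. At every large $n$ with $x_n=\max_{m\le n}x_m$, we have $x_n\le2y_n$. So $x_n$ is bounded. Now take upper limits in the hypothesis. ∎

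**Theorem A.2 (Conditional Borel–Cantelli; Williams, 1991, §12.15).** Let $(\mathcal G_k)$ be a filtration and $B_k\in\mathcal G_{k+1}$. If $\sum_k\mathbb P(B_k|\mathcal G_k)=\infty$ almost surely, then almost surely infinitely many $B_k$ occur.

*Proof of Lemma 2.2.* Consider an ODE with a continuous right side and a globally asymptotically stable equilibrium $v^*$. Let $v$ be a bounded solution on $(-\infty,0]$. A subsequence of the translates $v(\cdot-k)$ converges locally uniformly to a solution on $\mathbb R$, and that solution tends to $v^*$. So $v$ comes arbitrarily close to $v^*$ at negative times. Lyapunov stability then gives $v(0)=v^*$.

Let $\Omega$ be backward invariant. Suppose inductively that $z=\Lambda_{i-1}(z^i,z^{>i})$ for all $z\in\Omega$. Then the sets in Definition 2.1 are $\Omega_t=\{\Lambda_{i-1}(v(t),z^{>i})\}$. So $v$ is a bounded solution of the $i$th ODE on $(-\infty,0]$. Hence $z^i=\lambda_i(z^{>i})$, and $z=\Lambda_i(z^{>i})$.

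For $i=N$ this gives $\Omega\subset\{\Lambda_N\}$. Finally, $f_i$ vanishes on the range of $\Lambda_i$, which contains $\Lambda_N$. ∎

## B. Verifying the Assumptions

In our notation, Appendix B of Mahadevan et al. (2026) has $N=2$ and takes $h$ to be the stationary mean of $H$. Its hypotheses include the following.

- (M1) Assumption 1 holds, and $0\le\alpha_i(n)-\alpha_i(n+1)=O(\alpha_i(n)^2)$.
- (M2) For $c\ge1$, $H_i(cz,w)/c=H_{i,\infty}(z,w)+k_i(c)b_i(z,w)$, where $k_i(c)\to0$ as $c\to\infty$.
- (M3) $H(\cdot,w)$ is $L(w)$-Lipschitz, and $L$ has finite stationary mean.
- (M4) $h(c\,\cdot)/c\to h_\infty$ locally uniformly. Both $h$ and $h_\infty$ satisfy the hypothesis of Lemma 2.2, the latter with $\Lambda_2=0$.
- (M5) Almost surely, for $g=L$ and for all $g=H(z,\cdot)$, the sums $\Sigma_n=\sum_{j=1}^n(g(W_j)-\bar g)$ satisfy $\alpha_1(n)\Sigma_n\to0$. Here $\bar g$ is the stationary mean.

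**Proposition B.1.** Conditions (M1)–(M5) imply Assumptions 1 and 2(a,b). Almost surely, they also imply Assumption 3 and $\Delta_n(z)\to0$ for every $z$.

*Proof.* Lemma 2.2 gives Assumption 2(a,b). By (M1), $q_2(n+1)/q_2(n)=1+O(\alpha_1(n))$, which gives Assumption 3(a).

Summation by parts gives
$$\sum_{j=l}^{m-1}\alpha_1(j)(\Sigma_{j+1}-\Sigma_j)=\alpha_1(m)\Sigma_m-\alpha_1(l)\Sigma_l+\sum_{j=l}^{m-1}\big(\alpha_1(j)-\alpha_1(j+1)\big)\Sigma_{j+1}.$$
By (M1) and (M5), the last summands are $o(\alpha_1(j))$. So the left side tends to zero as $l\to\infty$, uniformly over 1-windows. For $g=L$, this gives Assumption 3(b). For $g=H(z,\cdot)$, it gives
$$G_n(z):=[\xi(z)]_{1,[n,\infty)}\to0.$$
Lemma C.1 then gives $\Delta_n(z)\to0$. For large $n$ the functions $G_n$ share a Lipschitz constant, so they tend to zero locally uniformly.

It remains to treat large $z$. If $k_i$ is not constant on $[1,\infty)$, choose $c'$ with $k_i(c')\ne k_i(1)$, and put
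$$t(c)=\frac{k_i(c)-k_i(1)}{k_i(c')-k_i(1)}.$$
Otherwise put $c'=1$ and $t(c)=0$. By (M2) and its stationary mean,
$$\xi_j^i(cz)/c=(1-t(c))\,\xi_j^i(z)+t(c)\,\xi_j^i(c'z)/c'.$$
The function $t$ is bounded on some $[c_0,\infty)$. Therefore $\sup_{c\ge c_0,\|z\|=1}G_n(cz)/c\to0$. Combined with local uniform convergence, this gives Assumption 3(c). ∎

**Remark B.2.** Let $H$ satisfy the bounds in Assumption 4(c). Let $\Pi_z$ be the projection onto constants given by the invariant law of $P_z$. Suppose that, in the operator norm associated with $\sup|g|/V$,
$$\|P_z^k-\Pi_z\|\le C\varrho^k\quad(k\ge0),\qquad\|P_z-P_{z'}\|\le\frac{C\|z-z'\|}{1+\|z\|+\|z'\|},$$
with $\varrho<1$. A condition of this kind is used by Borkar et al. (2025).

The operators $Z_z=(I-P_z+\Pi_z)^{-1}$ are then uniformly bounded. The identity $\Pi_z-\Pi_{z'}=\Pi_z(P_z-P_{z'})Z_{z'}$ and the resolvent identity show that $\Pi_z$ and $Z_z$ obey the same continuity estimate as $P_z$. Hence $h(z)=\Pi_zH(z,\cdot)$ is Lipschitz, and $U(z,\cdot)=(Z_z-I)H(z,\cdot)$ satisfies Assumption 4(c).

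## C. Technical Lemmas

### C.1 Changing the Timescale

**Lemma C.1.** Under Assumptions 1 and 3(a), there is $K_0$ such that $[g]_{i,I}\le K_0[g]_{1,I}$ for every $g$ and $i$, whenever $\min I$ is large.

*Proof.* Split an $i$-window into consecutive 1-windows, all but the last having $\tau_1$-length at least $1/2$. Consider a piece of $\tau_i$-length $t$. The total variation of $q_i$ on it is at most $Ct$. Summation by parts bounds the norm of $\sum q_i(j)\alpha_1(j)g_j$ over the piece by
$$(\min q_i+2Ct)\,[g]_{1,I}.$$
On the last piece $\min q_i\le1$, and on the others $\min q_i\le2t$. The lengths $t$ sum to at most $1$, so $K_0=3+2C$ works. ∎

### C.2 Proof of Lemma 5.1

For $l\le m$ in $I$,
$$z_m^i-z_l^i=\sum_{j=l}^{m-1}\alpha_i(j)\Big(\xi_j^i(z^\circ)+h_i(z^\circ)+H_i(z_j,W_{j+1})-H_i(z^\circ,W_{j+1})\Big).\tag{11}$$
On an $i$-window, Lemma C.1 gives $\sum\alpha_i(j)L(W_{j+1})\le K_0\bar L$. Hence $[\xi(z^\circ)]_I\le(3+K_0\bar L)R$, which is (7).

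For (8), put $g_j(z)=\xi_j(z)-\xi_j(z^\circ)$. This map has Lipschitz constant $L(W_{j+1})+\operatorname{Lip}h$. Take $l_0$ so large that $\alpha_i\le\alpha_1\le\delta/2$ on $I$. Split any 1-window in $I$ into at most $3/\delta$ pieces of $\tau_1$-length at most $\delta$.

On a piece starting at $s$, (11) and Assumption 3(b) give
$$\|z_j-z_s\|\le[\xi(z^\circ)]_I+(1+\bar L)\delta R.$$
Replace $g_j(z_j)$ by $g_j(z_s)$ on each piece. The sum over the whole window then satisfies
$$\Big\|\sum\alpha_1(j)g_j(z_j)\Big\|\le\frac3\delta\sup_{\|z-z^\circ\|\le R}D_{l_0}(z,z^\circ)+(\bar L+\operatorname{Lip}h)\big([\xi(z^\circ)]_I+(1+\bar L)\delta R\big).$$
Since $\xi_j=\xi_j(z^\circ)+g_j(z_j)$, Lemma C.1 gives (8). ∎

### C.3 Sums over Intervals

**Lemma C.2.** Let Assumption 4(b) hold, and write $V_j=V(W_j)$. Let $M_{j+1}$ be real martingale differences with $|M_{j+1}|\le V_j+V_{j+1}$. Fix $\epsilon>0$ and put $B_n=n^{1/p+\epsilon}$. Almost surely, for all large $n$ and all $0\le l\le m\le n$,
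$$V_m\le B_n,\qquad\sum_{j=l}^mV_j^2\le C(m-l+B_n^2\log n),\qquad\Big|\sum_{j=l}^{m-1}M_{j+1}\Big|\le C\big(\sqrt{m-l}+B_n\big)\log n.$$

*Proof.* The drift condition gives $\sup_j\mathbb EV_j^p<\infty$. So $\sum_{j\ge1}V_j^p/j^{1+p\epsilon}$ is finite almost surely. By Kronecker's lemma, eventually
$$\sum_{j\le n}V_j^p\le B_n^p.\tag{12}$$
This proves the first bound. It also proves the second when $p\le2$, since then $\sum V_j^2\le(\sum V_j^p)^{2/p}$.

We use the following fact twice. If $\mathbb Ee^{Y_{l,m,n}}\le1$ for all $l\le m\le n$, then almost surely $\max_{l,m}Y_{l,m,n}\le4\log n$ for large $n$. This follows from Markov's inequality, a union bound and the Borel–Cantelli lemma.

Let $p>2$. Jensen's inequality gives $\mathbb E[V_{j+1}^2|\mathcal F_j]\le\vartheta'V_j^2+C$, with $\vartheta'=\vartheta^{2/p}<1$. Choose $t>0$ with $(e^t-1)\vartheta'<t$. Since $e^{tx}\le1+(e^t-1)x$ on $[0,1]$, the fact applies to
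$$Y=\sum_{j=l}^{m-1}\Big(t\min\{V_{j+1}^2/B_n^2,1\}-(e^t-1)(\vartheta'V_j^2+C)/B_n^2\Big).$$
By (12), the truncation is eventually inactive. Rearranging gives
$$\big(t-(e^t-1)\vartheta'\big)\sum_{j=l}^mV_j^2\le tB_n^2+C(m-l)+4B_n^2\log n,$$
which is the second bound.

For the third we use a self-normalized exponential bound, in the manner of Bercu & Touati (2008). Let $s=\min\{p,2\}$. For every real $x$,
$$e^{x-|x|^s}\le1+x+|x|^s.$$
For $|x|\le1$, this follows from $e^x\le1+x+x^2$. For $|x|\ge1$, the left side is at most $1$ and the right side is at least $1$.

Also $\mathbb E[|M_{j+1}|^s|\mathcal F_j]\le CV_j^s$. So the fact applies to
$$Y=\sum_{j=l}^{m-1}\big(\eta M_{j+1}-|\eta M_{j+1}|^s-C|\eta|^sV_j^s\big),\qquad\eta=\pm\big(\sqrt{m-l}+B_n\big)^{-1}.$$
It yields
$$|\eta|\,\Big|\sum_{j=l}^{m-1}M_{j+1}\Big|\le C|\eta|^s\sum_{j=l}^mV_j^s+4\log n.$$
The right side is at most $C\log n$. This follows from (12) if $p\le2$, and from the second bound if $p>2$. ∎

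### C.4 Proof of Lemma 7.1

We use the Poisson decomposition of Benveniste et al. (1990). Put
$$M_{j+1}=\xi_j+U(z_j,W_{j+1})-U(z_j,W_j).$$
By Assumption 4, $M_{j+1}/r_j$ is a martingale difference of norm at most $C(V_j+V_{j+1})$. Moreover,
$$\sum_{j=l}^{m-1}\xi_j=\sum_{j=l}^{m-1}M_{j+1}+U(z_l,W_l)-U(z_m,W_m)+\sum_{j=l}^{m-1}\big(U(z_{j+1},W_{j+1})-U(z_j,W_{j+1})\big).$$

Let $l\le m\le n$, with $l$ large. We bound the terms in turn.

- Since $r_j$ is nondecreasing, summation by parts bounds the first sum by $r_n\max_{l\le k\le m}\|\sum_{j=k}^{m-1}M_{j+1}/r_j\|$.
- The two boundary terms are bounded by $Cr_n(V_l+V_m)$.
- Since $\|z_{j+1}-z_j\|\le C\alpha_1(j)r_jV_{j+1}$, the last sum is bounded by $Cr_n\alpha_1(l)\sum_{j=l}^mV_j^2$.

Applying Lemma C.2 to each coordinate, we obtain for large $n$
$$\Big\|\sum_{j=l}^{m-1}\xi_j\Big\|\le Cr_n\log n\,\Big(\sqrt{m-l}+B_n+\alpha_1(l)(m-l+B_n^2)\Big).$$

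Now let $[l,m]\subset I_n^T$ be an $i$-window. Since $\liminf_nn\alpha_N(n)>0$, the index $l$ is of order $n$. Also $m-l\le1/\alpha_i(n)$. As $\alpha_i$ is eventually nonincreasing,
$$\Big\|\sum_{j=l}^{m-1}\alpha_i(j)\xi_j\Big\|\le\alpha_i(l)\max_{l\le k\le m}\Big\|\sum_{j=l}^{k-1}\xi_j\Big\|.$$
Letting $\epsilon\downarrow0$ along a sequence, we conclude that
$$[\xi]_{i,I_n^T}/r_n\preceq n^{-a_i/2}+n^{1/p-a_i}+n^{-a_1}+n^{2/p-a_1-a_i}.$$
Because $a_1>1/p$, the last term is smaller than the second. ∎

## D. Convergence and Divergence of TDC with Eligibility Traces

### D.1 Proof of Theorem 8.2(i)

Let $W_{t+1}=(S_t,A_t,S_{t+1},e_t)$, and let $W_0=(s,a,S_0,0)$ for any fixed $(s,a)$. This is a Markov chain with a kernel $P$ that does not depend on the iterates. Fix $p\in(1,\kappa)$.

**The drift condition.** Since $\operatorname{spr}Q_p<1$, the vector $g=\sum_{k\ge0}Q_p^k\mathbf1\ge\mathbf1$ is finite, and $Q_pg=g-\mathbf1$. For $w=(s,a,s',e)$, define
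$$V(w)^p=1+\Big(\big(\gamma\lambda\rho(s,a)\big)^pg(s')+\tfrac12\Big)\|e\|^p.$$
Then
$$PV^p(w)=1+\big(g(s')-\tfrac12\big)\big\|\gamma\lambda\rho(s,a)e+\phi(s')\big\|^p.$$
Use $(x+y)^p\le(1+\eta)x^p+C_\eta y^p$. This gives $PV^p\le\vartheta V^p+C$ with $\vartheta=(1+\eta)(1-1/(2\max g))$, which is less than $1$ for small $\eta$.

**The Poisson equation.** Let $\mathcal E$ be the finite-dimensional space of functions $f_0(s,a,s')+f_1(s,a,s')^\top e$. The kernel $P$ maps $\mathcal E$ into itself. Each $f\in\mathcal E$ is bounded by a multiple of $V$, so $\sup_k|P^kf(w)|<\infty$ for every $w$. The powers of $P$ are therefore bounded on $\mathcal E$, and
$$\mathcal E=\ker(I-P)\oplus\operatorname{ran}(I-P).$$

The coefficient of $e$ in $P^kf$ is $O((\gamma\lambda)^k)$, because each $\rho_t$ has conditional mean $1$ given the history up to $S_t$. If $f=Pf$, then $f$ is thus independent of $e$. It follows that $f=Pf$ depends only on $s'$, and irreducibility makes it constant.

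Hence every $f\in\mathcal E$ has the form $\bar f+(I-P)\hat f$, with $\bar f$ constant and $\hat f\in\mathcal E$. By telescoping, $\bar f$ is the long-run mean $\lim_nn^{-1}\sum_{t<n}\mathbb Ef(W_t)$.

The update $H$ is affine in $z=(\nu,\theta)$, with coefficients in $\mathcal E$. Decomposing each coefficient gives $H-h=(I-P)\hat H$. Then $U=P\hat H$ satisfies Assumption 4(c).

**The mean field.** This computation is standard (Yu, 2017; Mahadevan et al., 2026). Let $\bar C$ and $\bar X$ be the long-run means of $\phi_t\phi_t^\top$ and $\rho_te_t\phi_{t+1}^\top$. The matrix $\bar C$ is positive definite.

The variables $\rho_te_t\phi_t^\top$ and $e_t\phi_t^\top$ have the same expectation. By the trace recursion, their long-run mean is $\gamma\lambda\bar X+\bar C$. Thus $\bar A=(1-\lambda)\gamma\bar X-\bar C$, and
$$h(\nu,\theta)=\big(-\bar C\nu+\bar A\theta+\bar b,\ \ -(\bar A+\bar C)^\top\nu+\bar A\theta+\bar b\big).$$
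This field vanishes at $(0,\theta^*)$. Its Jacobian has
$$J^{(1)}_{11}=-\bar C,\qquad J^{(2)}_{22}=-\bar A^\top\bar C^{-1}\bar A,$$
both negative definite. Lemma 2.2 gives all of Assumption 2.

Apply Theorem 3.4 with $p\in(1/a_1,\kappa)$ and $\chi$ large, and let $p\uparrow\kappa$ along a sequence. ∎

### D.2 Proof of Theorem 8.2(ii)

Let $\mathcal G_t$ be generated by the initial iterates and $S_0,A_0,\dots,A_{t-1},S_t$. Put $E_t=v^\top e_t$. Since $e_t$ is a nonnegative combination of features,
$$E_t\ge1,\qquad C^{-1}E_t\le\|e_t\|\le CE_t,\qquad\gamma\lambda\rho_tE_t\le E_{t+1}\le CE_t.\tag{13}$$
Also $\gamma\lambda>0$, because $\kappa<\infty$.

**Step 1: Large traces occur.** We show that almost surely
$$\limsup_t\frac{E_t}{(t\log t)^{1/\kappa}}>0.\tag{14}$$

By continuity, $\operatorname{spr}Q_\kappa=1$. The matrix $Q_\kappa$ is irreducible, so $Q_\kappa g=g$ for some vector $g$ with entries in an interval $[1,G]$. Given a finite stopping time $u$, put
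$$Y_m=\prod_{j=0}^{m-1}\gamma\lambda\rho_{u+j}.$$
Then $Y_m^\kappa g(S_{u+m})$ is a martingale, and $\mathbb E[Y_m|\mathcal G_u]=(\gamma\lambda)^m$.

Let $\eta=(2G)^{-1/\kappa}$ and $x>1$. Let $\tau$ be the first $m$ with $Y_m\notin(\eta,x)$. Markov's inequality gives
$$\mathbb P(\tau>m|\mathcal G_u)\le(\gamma\lambda)^m/\eta.\tag{15}$$
Up to time $\tau$ we have $Y_m\le x\max\rho$. Optional stopping therefore gives
$$1\le g(S_u)\le\tfrac12+G(x\max\rho)^\kappa\,\mathbb P(Y_\tau\ge x|\mathcal G_u).$$
So $Y_\tau\ge x$ has conditional probability at least $C^{-1}x^{-\kappa}$. On this event, $E_{u+\tau}\ge x$ by (13).

Run such trials consecutively for $k=2,3,\dots$, with $x=(k\log k)^{1/\kappa}$ in trial $k$. Since $\sum1/(k\log k)=\infty$, Theorem A.2 gives infinitely many successes. By (15), the trial lengths have uniformly bounded conditional second moments. The strong law for martingale differences then shows that trial $k$ ends by time $O(k)$. This proves (14).

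**Step 2: Large traces meet a nonzero TD error.** Put
$$x_t=t^{\min\{a_1,1/\kappa\}}\log\log t.$$
By (14), $E_t\ge x_t$ infinitely often. The drift condition in Section D.1 gives $\sup_t\mathbb EE_t<\infty$, so $\liminf_tE_t<\infty$ by Fatou's lemma.

Hence there are infinitely many $t$ with $E_{t-1}<x_{t-1}$ and $E_t\ge x_t$. At all large such times, (13) gives $x_t\le E_t\le Cx_t$. Select these times successively, at least $|\mathcal S|$ apart. They are stopping times.

As $\theta$ varies, the vectors of TD errors on the $\pi$-transitions form an affine subspace that does not contain $0$. So there is $d_0>0$ such that, for each $\theta$, some $\pi$-transition has a TD error of magnitude at least $d_0$. At each selected time $t$, choose such a transition for $\theta_t$.

With conditional probability bounded below, the chain makes only $\pi$-transitions until it makes the chosen one, at a time $t'<t+|\mathcal S|$. This uses irreducibility under $\pi$ and positivity of $\mu$. By Theorem A.2, the event occurs infinitely often. For these pairs $(t,t')$, (13) gives
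$$C^{-1}x_t\le\|e_j\|\le Cx_t,\qquad t\le j\le t'.$$

**Step 3: The iterates jump.** Work on the event that the iterates are bounded. Along the pairs above,
$$\|\theta_{t'}-\theta_t\|=O(\alpha_2(t)x_t)\to0,$$
because $a_1<a_2$. So eventually $|\delta_{t'}|\ge d_0/2$, and $\|\rho_{t'}\delta_{t'}e_{t'}\|\ge C^{-1}x_t$. The other term in the update of $\nu$ is bounded. Therefore, eventually,
$$\|\nu_{t'+1}-\nu_{t'}\|\ge C^{-1}t^{-a_1}x_t.\tag{16}$$

If $a_1\le1/\kappa$, the right side is $C^{-1}\log\log t$, which contradicts boundedness. The iterates are thus almost surely unbounded.

If $a_1>1/\kappa$, part (i) shows that the iterates are bounded and $\nu_t\to0$. Then (16) gives $\limsup_tt^{a_1-1/\kappa}\|\nu_t\|=\infty$. The correction term in the update of $\theta$ is $O(x_t\|\nu_{t'}\|)=o(x_t)$, so eventually
$$\|\theta_{t'+1}-\theta_{t'}\|\ge C^{-1}t^{1/\kappa-a_2}\log\log t.$$
This gives $\limsup_tt^{a_2-1/\kappa}\|\theta_t-\theta^*\|=\infty$. ∎
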